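# Adversarially Robust Learning with Attack Oracles of Bounded Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that does not know the perturbation set can still learn robustly by submitting predictors to an attack oracle. We ask how rich a class $\mathcal G$ of predictors the oracle must accept. For every $L$ we give a hypothesis class of VC and Littlestone dimension $L$ for which learning with $T$ oracle calls requires $\mathrm{vc}(\mathcal G)\cdot T=\Omega(2^L)$. This holds for every $\mathcal G$, even for randomized learners that know the data distribution and may output any predictor. We match this trade-off for all hypothesis classes, up to factors polynomial in $L$. We also show that polynomially many calls can require $\mathrm{vc}(\mathcal G)$ to be as large as the product of the primal and dual VC dimensions of the hypothesis class, up to logarithmic factors. The majority votes used by existing algorithms therefore have essentially optimal capacity.

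## 1 Introduction

A predictor is *robust* on an example $(x,y)$ if it gives label $y$ to every perturbation in a set $\mathcal U(x)$. Montasser, Hanneke and Srebro (2021), henceforth MHS, showed that every class $\mathcal H$ of finite Littlestone dimension can be learned robustly without knowing $\mathcal U$. Their learners submit a predictor and an example to a *perfect attack oracle*, which returns a misclassified perturbation or reports that there is none.

Their model lets the learner submit any function, whereas an actual attack procedure is written for some family of models. MHS raise this issue in their discussion. They remark that an oracle for $\mathcal H$ suffices for their simplest algorithm, which is true when $\mathcal H$ has a good proper online learner. Their more elaborate algorithm uses an online learner whose predictors are majority votes. These votes form a class of VC dimension $O(dd^*\log d^*)$, where $d$ and $d^*$ are the primal and dual VC dimensions of $\mathcal H$. This can be exponentially larger than $d$.

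> **Main Question:** Can robust learning be done with few calls to an oracle that accepts only a class of predictors about as simple as $\mathcal H$?

We show that it cannot, however the accepted class $\mathcal G$ is designed. We call $\mathrm{vc}(\mathcal G)$ the *capacity* of the oracle, and write $L$ for the Littlestone dimension of $\mathcal H$.

**Capacity against calls.** In the worst case over $\mathcal H$, the product of the capacity and the number of calls must be $\Omega(2^L)$. Conversely, every class can be learned at every point of this curve, up to factors polynomial in $L$. The hard class has $d=L$. So the oracle complexity $\mathrm{poly}(d)\cdot L$ that MHS ask for is impossible unless the capacity is exponential in $d$.

**Optimality of majority votes.** For polynomially many calls, capacity $\tilde\Omega(dd^*)$ can be necessary. Neither factor in the bound used by MHS can be removed by choosing another representation. The hard class consists of sparse threshold functions over categorical features.

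| Capacity | Oracle calls | Scope | Source |
|---|---|---|---|
| $O(dd^*\log d^*)$ | $\tilde O(L)$ suffice | every class | MHS; Hanneke et al. (2021) |
| $\mathrm{poly}(L)\,2^{r}$ | $\mathrm{poly}(L)\,2^{L-r}$ suffice | every class | Theorem 1 |
| $v$ | $(2^L-1)/(2v)-1$ needed | a class with $d=L$ | Theorem 2 |
| $dd^*/(k\,\mathrm{polylog}(dd^*))$ | $2^{k-1}-1$ needed | a class with $L\le d$ | Theorem 3 |

*Table 1: Realizable robust learning with constant error and confidence. The lower bounds hold for any number of samples.*

**Related Work.** The lower bounds of MHS concern unrestricted oracles and are at most linear in $L$. Montasser (2026) and Hanneke and Shaeiri (2026) showed that the sample complexity of robust learning is linear in $d$. The former paper also reduces the number of attack calls in the sample-efficient result of MHS to $\mathrm{poly}(d,d^*)\,L$. It proves an $\Omega(d^*)$ lower bound for a different resource, calls to a robust ERM oracle for an unknown class. None of these results gives a lower bound on capacity.

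Lower bounds for *particular* classes of queries go back to Angluin (1988, 1990). Hanneke, Livni and Moran (2021) characterized proper online learning and introduced the majority-vote learner above. Braverman et al. (2026) study proper queries against weakened adversaries. Chase and Freitag (2020) learn Littlestone classes with exponentially many equivalence queries from a suitably enlarged class. Our algorithm is a randomized, fractional version of their branching argument, which descends from Hellerstein et al. (1996).

We know of no earlier query lower bound that applies to all predictor classes of a given VC dimension and forces more than $\mathrm{vc}(\mathcal H)$. The closest in spirit is due to Chase et al. (2024), who show that embedding a class into an extremal class can increase its VC dimension exponentially.

Our proof uses Ramsey's theorem to impose order invariance, as in Moran, Snir and Manber (1985) and Alon et al. (2019). One step shows that certain large-margin partial concepts have no completion of small VC dimension. Such completions are studied by Alon et al. (2021) and Blondal et al. (2025), and we make no priority claim for that consequence.

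## 2 Preliminaries

Let $\mathcal X$ be an instance space, $\mathcal Y=\{\pm1\}$, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. We write $\mathrm{vc}$, $\mathrm{vc}^*$ and $\mathrm{lit}$ for the VC, dual VC and Littlestone dimensions, with $\mathrm{lit}(\emptyset)=-1$. Recall that $\mathrm{vc}\le\mathrm{lit}$ and $\mathrm{vc}^*<2^{\mathrm{vc}+1}$ (Assouad, 1983).

Given $\mathcal U:\mathcal X\to2^{\mathcal X}$ and a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, the robust risk of $g$ is
$$\mathrm R_{\mathcal U}(g;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):g(z)\ne y\big].$$
The pair $(\mathcal U,\mathcal D)$ is *realizable* if $\inf_{h\in\mathcal H}\mathrm R_{\mathcal U}(h;\mathcal D)=0$.

**Online Learning.** For a nonempty class $V$ of finite Littlestone dimension, let $V_{z,y}=\{h\in V:h(z)=y\}$. Let $\mathrm{SOA}_V(z)$ be a label $y$ maximizing $\mathrm{lit}(V_{z,y})$. We use three known facts.

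- **(F1)** If $y\ne\mathrm{SOA}_V(z)$, then $\mathrm{lit}(V_{z,y})<\mathrm{lit}(V)$ (Littlestone, 1988).
- **(F2)** There is an online learner for $V$ that makes $O(\mathrm{lit}(V))$ mistakes on realizable sequences and predicts with majority votes of $O(1+\mathrm{vc}^*(V))$ members of $V$ (Hanneke et al., 2021, Theorem 3).
- **(F3)** Majority votes of at most $K\ge2$ members of a class of VC dimension $d\ge1$ form a class of VC dimension $O(dK\log K)$ (Blumer et al., 1989).

## 3 Access to a Restricted Attack Oracle

**Definition 1 (Restricted access).** A *perfect attack oracle* for $\mathcal U$ is a fixed function that maps a query $(g,(x,y))$ to some $z\in\mathcal U(x)$ with $g(z)\ne y$, or to "robust" if there is no such $z$. A learner is *$\mathcal G$-restricted* if all its queries have $g\in\mathcal G$.

The class $\mathcal G$ may depend on $\mathcal H$ in any way. It describes the oracle's interface, so it is fixed before $\mathcal U$ and the learner's coins. The learner may query any labeled example, and its output need not lie in $\mathcal G$.

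### 3.1 An algorithm for every capacity

**Theorem 1.** *Let $\mathrm{vc}(\mathcal H)=d$, $\mathrm{lit}(\mathcal H)=L<\infty$, and let $1\le r\le L$ be an integer. There is a class $\mathcal G$ with*
$$\mathrm{vc}(\mathcal G)=O\big(d\,(r2^r+L^2\log 2L)\big)$$
*and a $\mathcal G$-restricted learner that, on every realizable $(\mathcal U,\mathcal D)$, achieves robust risk at most $\varepsilon$ with probability at least $1-\delta$, with:*

1. *Sample complexity $m=O\big((L\log(2L/\varepsilon)+\log(1/\delta))/\varepsilon\big)$.*
2. *Oracle complexity $O\big(2^{L-r}Lm\log(2/\delta)\big)$.*

The proof is in Appendix A. The oracle accepts every predictor that, on each finite set, is slightly correlated with some member of $\mathcal H$. If the current SOA predictor fails this test, there is a finite set on which it disagrees with *every* hypothesis on nearly half the points or more. A random point of that set is then a counterexample with probability about $1/2$, and no call is needed. After at most $L-r$ steps, the remaining class can be learned with votes of size $O(2^r)$.

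### 3.2 Lower bounds on capacity and calls

Say that a learner *succeeds on $\mathcal D$* if, for every $\mathcal U$ with $(\mathcal U,\mathcal D)$ realizable and every perfect attack oracle for $\mathcal U$, it achieves robust risk below $1/2$ with probability at least $1/2$. The learner may be randomized and may know $\mathcal D$.

**Theorem 2.** *For every $L\ge1$ there are a class $\mathcal H$ with $\mathrm{vc}(\mathcal H)=\mathrm{lit}(\mathcal H)=L$ and a distribution $\mathcal D$ on two examples with the following property. Let $v\ge1$ be an integer and $\mathrm{vc}(\mathcal G)\le v$. If a $\mathcal G$-restricted learner succeeds on $\mathcal D$ with at most $T$ calls, then*
$$v\,(T+1)\ \ge\ \frac{2^L-1}{2}.$$

Thus Theorem 1 is optimal for every $r$, including the base of the exponent. The next theorem treats the two VC dimensions separately.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds. Let $d,d^*\ge2$ and $k\ge1$ be integers with $d\ge Ck\log(dd^*)$ and $d^*\ge Ck\log d$. There are a class $\mathcal H$ with $\mathrm{vc}(\mathcal H)\le\mathrm{lit}(\mathcal H)\le d$ and $\mathrm{vc}^*(\mathcal H)\le d^*$, and a distribution $\mathcal D$ on two examples, such that whenever*
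$$\mathrm{vc}(\mathcal G)\ \le\ \frac{c\,d\,d^*}{k\,\log d\,\log(dd^*)},$$
*every $\mathcal G$-restricted learner that succeeds on $\mathcal D$ needs at least $2^{k-1}-1$ calls.*

For example, take $k=\lceil\log^2(dd^*)\rceil$. At capacity $O(dd^*\log d^*)$, this class is learnable with $\tilde O(d)$ calls. Lowering the capacity by a polylogarithmic factor makes the number of calls superpolynomial in all three dimensions.

Both theorems are proved in Appendices B and C. Instances are strings over an infinite alphabet, and a hypothesis looks for a few particular symbols. We arrange many candidate targets around a *core*, a set of strings each of which is positive for almost all candidates. Each candidate also has *private* strings, which are positive only for it.

If a query rejects a core string, the oracle returns that string and the learner gains almost nothing. A useful query must accept the whole core and reject many private strings. The main lemma chooses the symbols so that no predictor in $\mathcal G$ does both. If no such choice existed, Ramsey's theorem would give a family of useful predictors that depends only on the relative order of symbols. A minimal rejected pattern in that family then yields a large shattered set.

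### 3.3 Gaps and Open Questions

In our hard classes we bound $L$ and $d$ by the same quantity. When $L$ is much larger than $d$, is capacity $\mathrm{poly}(d)$ compatible with $2^{\mathrm{poly}(d)}\mathrm{poly}(L)$ calls?

The proof uses finitely many symbols, so the finite Ramsey theorem gives finite hard classes. Their alphabets are enormous. We do not know whether the same bounds hold over small alphabets.

## 4 Successful attacks and mistake bounds

MHS also consider an online model. In each round the learner deploys a predictor, an attacker who sees it perturbs a fresh example from $\mathcal D$, and the learner sees the perturbed point and its label. An unrestricted learner suffers at most $L$ successful attacks in the realizable case. This guarantee also requires predictors of high capacity.

**Corollary 4.** *Suppose a possibly randomized learner deploys only predictors from $\mathcal G$. Then, for some realizable $\mathcal U$ and some attacker, the expected number of successful attacks is at least*

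1. *$\frac14\lfloor(2^L-1)/(2v)\rfloor$ in the setting of Theorem 2;*
2. *$2^{k-3}$ in the setting of Theorem 3.*

*The same bounds hold for the mistake bound of any deterministic online learner for $\mathcal H$ whose predictors lie in $\mathcal G$.*

The proof is in Appendix C. In particular, the predictor class of Hanneke et al. (2021) has optimal worst-case VC dimension, up to logarithmic factors, among all deterministic online learners with polynomial mistake bounds.

## 5 Discussion

The attack-oracle model separates the learner, which knows $\mathcal H$, from the oracle, which knows $\mathcal U$. Our results quantify a cost of this separation. The oracle may have to handle predictors exponentially more complex than the ones being learned. The cost arises in finding out about $\mathcal U$, and it remains with unlimited clean data and an unrestricted output. It would be useful to find natural conditions on $\mathcal U$ that remove it.

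## Appendix A. Proof of Theorem 1

**The Accepted Class.** Put $\gamma=1/(4L)$. Let $\mathcal G_0$ consist of all $g$ such that, for every finite nonempty $F\subseteq\mathcal X$, some $h\in\mathcal H$ disagrees with $g$ on at most $(1/2-\gamma)|F|$ points of $F$. For each $g\notin\mathcal G_0$, fix a set $F_g$ on which this fails.

Suppose $\mathcal G_0$ shatters $q\ge d$ points. By Sauer's lemma, $\mathcal H$ realizes at most $(eq/d)^d$ patterns on them. The Hamming balls of radius $(1/2-\gamma)q$ around these patterns cover the cube, and by Hoeffding's inequality each has relative size at most $e^{-2\gamma^2q}$. Hence $2\gamma^2q\le d\ln(eq/d)$, which gives $q=O(dL^2\log 2L)$.

Let $\mathcal G$ be the union of $\mathcal G_0$ and the majority votes of at most $C_02^r$ members of $\mathcal H$, for a large constant $C_0$. The bound on $\mathrm{vc}(\mathcal G)$ follows from (F3). If $V\subseteq\mathcal H$ has $\mathrm{lit}(V)\le r$, then $\mathrm{vc}^*(V)<2^{r+1}$, so the learner in (F2) for $V$ uses only predictors from $\mathcal G$.

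**The Learner.** Draw a sample $S$ of size $m$. To *test* $g\in\mathcal G$, query the oracle with $g$ on every example of $S$. If every answer is "robust", output $g$ and stop. Otherwise the test returns the first perturbation $z$ found, with its label $y$.

Run $J=\lceil2^{L-r+1}\ln(2/\delta)\rceil$ attempts, with independent coins, as follows.

1. Set $V=\mathcal H$.
2. While $\mathrm{lit}(V)>r$, let $g=\mathrm{SOA}_V$. If $g\in\mathcal G_0$, test $g$ to obtain $(z,y)$. Otherwise draw $z$ uniformly from $F_g$ and set $y=-g(z)$. Replace $V$ by $V_{z,y}$.
3. If $V$ is empty, abandon the attempt. Otherwise run the learner in (F2) for $V$, testing each predictor and feeding it the returned example. Abandon the attempt as soon as these examples are inconsistent with $V$.

If all attempts are abandoned, output anything. By (F1), Step 2 has at most $L-r$ iterations. By (F2), each attempt makes at most $K=O(L)$ tests in total. The number of calls is at most $JKm$.

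**Zero Empirical Robust Loss.** By realizability, almost surely some $h^*\in\mathcal H$ is robust on all of $S$. Fix $S$ and $h^*$. An example returned by a test never removes $h^*$ from $V$. A random draw retains $h^*$ with conditional probability more than $1/2-\gamma$, by the choice of $F_g$. If $h^*$ is never removed, the attempt is never abandoned, so some predictor passes its test. This has probability at least
$$(1/2-\gamma)^{L-r}\ge2^{r-L}(1-2\gamma L)=2^{r-L-1}.$$
All $J$ attempts are therefore abandoned with probability at most $\delta/2$.

**Robust Generalization.** We use the compression argument of Montasser et al. (2019). Fix the coins. Since the oracle is a fixed function, each tested predictor is determined by the index of its attempt and the ordered list of at most $K$ sample examples that supplied the earlier perturbations in that attempt.

For a fixed attempt and a fixed list of sample indices, this predictor is independent of the remaining examples, of which there are at least $m-K$. So the probability that some predictor of robust risk above $\varepsilon$ passes a test is at most
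$$J(m+1)^K(1-\varepsilon)^{m-K}.$$
This is at most $\delta/2$ for the stated $m$. ∎

## Appendix B. The Construction and the Main Lemma

**The Class.** Fix positive integers $n,k,t$ with $n\ge2k-1$, and put $\ell=t(2k-1)$. Let $\mathcal X=\mathbb N^n\cup\{b_+,b_-\}$. For $Q\subseteq[n]\times\mathbb N$, define $h_Q(b_\pm)=\pm1$ and, for $z\in\mathbb N^n$,
$$h_Q(z)=+1\iff|\{j:(j,z_j)\in Q\}|\ge k.$$
Let $\mathcal H_{n,k,t}=\{h_Q:|Q|\le\ell\}$. These are the sparse threshold functions of Littlestone (1988) in an infinite attribute space (Blum, 1992). Let $\mathcal D$ be uniform on $(b_+,+1)$ and $(b_-,-1)$.

**Lemma 5.** *We have $\mathrm{lit}(\mathcal H_{n,k,t})=O(\ell\log 2n\ell)$ and $\mathrm{vc}^*(\mathcal H_{n,k,t})=O(n\log2\ell)$. For $n=2^L-1$, the class $\mathcal H_{n,1,1}$ has VC and Littlestone dimension exactly $L$.*

**Proof.** Consider a shattered tree of depth $D$. The points $b_\pm$ cannot occur in it. For each path choose a consistent $Q$, and delete the pairs that occur in no string on the path. Encode each remaining pair by its coordinate and the first depth at which it occurs.

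The code determines the path. Indeed, given the path so far, we can identify all pairs of $Q$ occurring in the current string, and hence its label. Thus $2^D\le(nD+1)^\ell$, which gives the first bound.

Next consider $q$ hypotheses. Let $q_j$ count the pairs with coordinate $j$ used by at least one of them. The number of label patterns that instances induce on these hypotheses is at most
$$2+\prod_j(1+q_j)\le2+(1+q\ell/n)^n.$$
This is at least $2^q$ only if $q=O(n\log2\ell)$.

Finally let $k=t=1$ and $n=2^L-1$. Predict $-1$ on strings until the first mistake. Exactly $n$ hypotheses then remain, and Halving makes at most $L-1$ further mistakes. So $\mathrm{lit}\le L$. Conversely, index coordinates by the nonempty sets $A\subseteq[L]$. For $i\in[L]$, let $z^i_A=1$ if $i\in A$, and $z^i_A=2$ otherwise. These $L$ strings are shattered by $h_\emptyset$ and the hypotheses $h_{\{(A,1)\}}$. ∎

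**Candidates.** Let $\mathcal P$ be a maximal family of $(2k-1)$-subsets of $[n]$ in which any two members share fewer than $k$ elements. By maximality,
$$\binom n{2k-1}\le|\mathcal P|\binom{2k-1}k\binom{n-k}{k-1}.$$
Since $\binom n{2k-1}\binom{2k-1}k=\binom nk\binom{n-k}{k-1}$ and $\binom{2k-1}k\le4^{k-1}$, we get
$$|\mathcal P|\ge16^{1-k}\binom nk.\tag{1}$$
Put $\Omega=\mathcal P\times[t]^n$.

**Configurations.** Introduce the following *parameters*:

- $c_{j,a}$ for each $(j,a)\in[n]\times[t]$;
- $w_{j,\omega}$ for each $\omega=(P,\alpha)\in\Omega$ and each $j\notin P$.

*Block* $(j,a)$ consists of $c_{j,a}$, followed in a fixed order by the parameters $w_{j,(P,\alpha)}$ with $\alpha_j=a$. List the blocks consecutively in a fixed order. A *configuration* $\theta$ assigns natural numbers to the parameters, strictly increasing along this list.

Given $\theta$, the *private string* of $\omega=(P,\alpha)$ is
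$$(z_\omega)_j=\begin{cases}c_{j,\alpha_j}&j\in P,\\ w_{j,\omega}&j\notin P.\end{cases}$$
Fix an integer $s\ge0$. The *core* $B$ is the set of strings $z$ such that $z_j\in\{c_{j,1},\dots,c_{j,t}\}$ for all but at most $s$ coordinates $j$. A predictor *accepts* a string if it labels it $+1$, and *rejects* it otherwise.

**Lemma 6 (Main lemma).** *Let $\mathrm{vc}(\mathcal G)\le v$ and $\beta=\binom v{s+1}t^{-(s+1)}$. There is a configuration for which every $g\in\mathcal G\cup(-\mathcal G)$ that accepts all of $B$ rejects $z_\omega$ for at most $\beta|\Omega|+v$ indices $\omega$.*

**Proof.** Suppose not. For each configuration $\theta$, choose $g_\theta\in\mathcal G\cup(-\mathcal G)$ that accepts its core and rejects more than $\beta|\Omega|+v$ of its private strings.

**Order Invariance.** The *order type* of a tuple records all comparisons $<,=,>$ among its entries. Ramsey's theorem (1930) states that every finite coloring of the $q$-subsets of an infinite set is constant on the $q$-subsets of some infinite subset.

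First color each configuration by whether $g_\theta\in\mathcal G$. Then consider in turn the finitely many order types of pairs $(\theta,z)$ with $z\in\mathbb N^n$. If a type has $q$ distinct values, each $q$-set determines a unique pair of that type, and we color the set by $g_\theta(z)$. Repeated use of Ramsey's theorem gives an infinite $M\subseteq\mathbb N$ such that, for entries in $M$:

- the predictors $g_\theta$ all lie in $\mathcal G$, or all lie in $-\mathcal G$;
- $g_\theta(z)$ depends only on the order type of $(\theta,z)$.

Now allow rational entries, and let $f_\theta(z)$ be the label assigned to the order type of $(\theta,z)$. Every finite set of rationals embeds into $M$ preserving order. Hence the class $\{f_\theta\}$ has VC dimension at most $v$. Also, each $f_\theta$ accepts its core and rejects more than $\beta|\Omega|+v$ of its private strings.

From now on, let $\theta$ assign the consecutive integers $1,2,\dots$ to the parameters. The symbols $c_{j,a}$, $w_{j,\omega}$ and $z_\omega$ refer to this configuration.

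In each configuration–string pair used below, coordinate $j$ of the string is at least the first parameter of some block $(j,a)$, and is less than the first parameter of the next block, if there is one. So the order type is determined by the position of each coordinate among the parameters.

Let $\tilde z_\omega$ be obtained from $z_\omega$, where $\omega=(P,\alpha)$, by adding $1/2$ to every coordinate outside $P$. We prove two claims.

**Claim 1.** *There are at most $v$ indices $\omega$ for which $f_\theta$ rejects $z_\omega$ and accepts $\tilde z_\omega$.*

Let $E$ be the set of such indices. For $E'\subseteq E$, obtain a configuration $\theta'$ by lowering by $1/3$ every parameter $w_{j,\omega}$ with $\omega\in E'$. The strings $z_\omega$ stay fixed.

If $\omega\in E'$, then $(\theta',z_\omega)$ has the order type of $(\theta,\tilde z_\omega)$. If $\omega\notin E'$, it has the order type of $(\theta,z_\omega)$. Thus for $\omega\in E$, the predictor $f_{\theta'}$ accepts $z_\omega$ exactly when $\omega\in E'$. These strings are shattered, so $|E|\le v$.

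**Claim 2.** *For each $P\in\mathcal P$, the set $I=\{\alpha:f_\theta\text{ rejects }\tilde z_{(P,\alpha)}\}$ has size at most $\beta t^n$.*

Let $\Lambda=\{0,\frac12,\frac32,\frac52,\dots\}$. Consider vectors $\lambda$ with an entry $\lambda_{j,a}\in\Lambda$ for each $j\notin P$ and $a\in[t]$. Define strings $u_\alpha(\lambda)$ by
$$u_\alpha(\lambda)_j=\begin{cases}c_{j,\alpha_j}&j\in P,\\ \min\{(\tilde z_{(P,\alpha)})_j,\ c_{j,\alpha_j}+\lambda_{j,\alpha_j}\}&j\notin P.\end{cases}$$
When all entries of $\lambda$ are large, $f_\theta$ rejects $u_\alpha(\lambda)$ for every $\alpha\in I$. Among all $\lambda$ with this property, choose one whose entries have the smallest sum. Put
$$W=\{(j,a):\lambda_{j,a}>0\}.$$
We show that $|W|\le v$ by constructing a shattered set with one string for each element of $W$.

Fix $e=(j,a)\in W$. Let $\lambda^e$ be $\lambda$ with entry $e$ lowered to the preceding element of $\Lambda$. By minimality there is $\alpha=\alpha(e)\in I$ such that
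$$f_\theta(u_\alpha(\lambda))=-1,\qquad f_\theta(u_\alpha(\lambda^e))=+1.\tag{2}$$
These two strings are different, so $\alpha_j=a$ and they differ only in coordinate $j$. Moreover, $(\tilde z_{(P,\alpha)})_j-c_e$ belongs to $\Lambda$ and exceeds $\lambda^e_e$, so it is at least $\lambda_e$. The $j$th coordinates of the two strings are therefore $c_e+\lambda_e$ and $c_e+\lambda^e_e$.

It follows that $p_e=c_e+\lambda_e-\frac12$ is the value of a parameter in block $e$. Let $x_e$ be the string $u_{\alpha(e)}(\lambda)$ with coordinate $j$ replaced by
$$\begin{cases}p_e&\text{if }\lambda_e=\frac12,\\ p_e-\frac14&\text{if }\lambda_e>\frac12.\end{cases}$$

For $W'\subseteq W$, obtain a configuration $\theta'$ by lowering the parameter with value $p_e$ by $1/3$, for each $e\in W'$. We compute $f_{\theta'}(x_e)$ for $e=(j,a)\in W$.

- Each coordinate of $x_e$ other than $j$ is either an integer plus $1/2$, or equals $c_{e'}$ for some $e'\notin W$. Its position among the parameters is the same in $\theta'$ as in $\theta$.
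- If $e\in W'$, coordinate $j$ lies in the gap directly above the lowered parameter. So $(\theta',x_e)$ has the order type of $(\theta,u_{\alpha(e)}(\lambda))$.
- If $e\notin W'$, coordinate $j$ equals $c_e$ when $\lambda_e=\frac12$, and otherwise lies in the gap directly below $p_e$. So $(\theta',x_e)$ has the order type of $(\theta,u_{\alpha(e)}(\lambda^e))$.

By (2), $f_{\theta'}$ rejects $x_e$ exactly when $e\in W'$. The strings $x_e$ are shattered, so $|W|\le v$.

For $\alpha\in I$, the string $u_\alpha(\lambda)$ is rejected, so it lies outside the core. Its $j$th coordinate equals $c_{j,\alpha_j}$ unless $(j,\alpha_j)\in W$. Hence the graph of $\alpha$ contains at least $s+1$ elements of $W$. The graph of a uniformly random $\alpha\in[t]^n$ contains any given $s+1$ elements with probability at most $t^{-(s+1)}$. A union bound gives $|I|/t^n\le\beta$, proving Claim 2.

By the two claims, $f_\theta$ rejects at most $\beta|\Omega|+v$ private strings. This is a contradiction. ∎

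## Appendix C. Proofs of the Lower Bounds

With the notation of Appendix B, put
$$\rho=\max\left\{\frac{\binom sk}{|\mathcal P|},\ \ \beta+\frac v{|\Omega|},\ \ \frac1{|\mathcal P|}\right\}.$$

**Lemma 7.** *Let $\mathrm{vc}(\mathcal G)\le v$. For each $\omega\in\Omega$ there are a perturbation set $\mathcal U_\omega$, with $(\mathcal U_\omega,\mathcal D)$ realizable by $\mathcal H_{n,k,t}$, and a perfect attack oracle for it, such that the following holds. For uniformly random $\omega$, every $\mathcal G$-restricted learner making at most $T$ calls achieves robust risk below $1/2$ with probability at most $(T+1)\rho$.*

**Proof.** Fix the configuration given by Lemma 6. For $P\in\mathcal P$, let $h^P=h_Q$ with $Q=\{(j,c_{j,a}):j\in P,\ a\in[t]\}$. These hypotheses have two properties.

- **(a)** $h^P$ accepts $z_{(P',\alpha')}$ if and only if $|P\cap P'|\ge k$, that is, if and only if $P=P'$.
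- **(b)** Each $z\in B$ is rejected by $h^P$ for at most $\binom sk$ sets $P$. Indeed, such a $P$ contains $k$ of the at most $s$ exceptional coordinates of $z$, and no $k$-set lies in two members of $\mathcal P$.

**Perturbation Sets.** For $\omega=(P,\alpha)$, define
$$\begin{aligned}\mathcal U_\omega(b_+)&=\{b_+,z_\omega\}\cup\{z\in B:h^P(z)=+1\},\\ \mathcal U_\omega(b_-)&=\{b_-\}\cup\{z_{(P',\alpha')}:P'\ne P,\ \alpha'\in[t]^n\},\end{aligned}$$
and $\mathcal U_\omega(x)=\{x\}$ for all other $x$. By (a), $h^P$ has robust risk zero.

**Oracles.** We assign to each query $(g,(x,y))$ with $g\in\mathcal G$ a *default answer* that does not depend on $\omega$. We also bound the probability, over $\omega$, that this answer is invalid. Let $Z=\{z:g(z)\ne y\}$, and use the first case that applies.

1. If $x\in Z$, answer $x$. This is always valid.
2. If $x\notin\{b_+,b_-\}$, answer "robust". This is always valid.
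3. If $x=b_+$ and $Z\cap B\ne\emptyset$, answer with a fixed element of $Z\cap B$. By (b), this is invalid with probability at most $\binom sk/|\mathcal P|$.
4. If $x=b_+$ and $Z\cap B=\emptyset$, answer "robust". This is invalid only if $z_\omega\in Z$. The predictor $yg\in\mathcal G\cup(-\mathcal G)$ rejects exactly $Z$, so it accepts $B$. By Lemma 6, the probability is at most $\beta+v/|\Omega|$.
5. If $x=b_-$ and $Z$ contains a private string, answer with a fixed such string $z_{(P',\alpha')}$. This is invalid only if $P=P'$, which has probability $1/|\mathcal P|$.
6. Otherwise, answer "robust". This is always valid.

The oracle for $\mathcal U_\omega$ gives the default answer whenever it is valid, and a fixed valid answer to every other query. It is a perfect attack oracle, and it does not depend on the history.

**The Learner's View.** The learner's sample and coins are independent of $\omega$. Fix them, and run the learner on the default answers, stopping it if it attempts more than $T$ calls. Its queries and its output $\hat h$ do not depend on $\omega$. By a union bound, the actual run differs from this one with probability at most $T\rho$.

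Since $\mathcal D$ is uniform on two examples, robust risk below $1/2$ means robust risk zero. This requires $\hat h$ to accept a private string of $P$ and to reject all private strings of every $P'\ne P$. A fixed $\hat h$ does so for at most one $P$. The success probability is therefore at most $T\rho+1/|\mathcal P|\le(T+1)\rho$. ∎

**Proof of Theorem 2.** Take $k=t=1$, $n=2^L-1$ and $s=v$. Lemma 5 gives the dimensions. Here $|\mathcal P|=|\Omega|=n$ and $\beta=0$, so $\rho=v/n$. By Lemma 7, success requires $(T+1)v/n\ge1/2$. ∎

**Proof of Theorem 3.** We first show that $\rho\le2^{-k}$ whenever
$$n\ge64k,\qquad s=\lfloor n/32\rfloor,\qquad v=\lfloor tn/200\rfloor.$$
Since $s\ge k$, inequality (1) gives
$$\frac1{|\mathcal P|}\le\frac{\binom sk}{|\mathcal P|}\le16^{k-1}\Big(\frac sn\Big)^k\le2^{-k}.$$
Since $s+1>n/32$,
$$\beta\le\Big(\frac{ev}{t(s+1)}\Big)^{s+1}\le\Big(\frac{32e}{200}\Big)^{s+1}\le2^{-k-1}.$$
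Put $u=n/(16k)\ge4$. By (1) and $\binom nk\ge(n/k)^k$, we have $|\mathcal P|\ge16u^k$. Therefore
$$\frac v{|\Omega|}\le\frac n{200|\mathcal P|}\le\frac{k\,u^{1-k}}{200}\le\frac{2^{1-k}}{200}\le2^{-k-1}.$$
So $\rho\le2^{-k}$. By Lemma 7, success at capacity at most $tn/200$ requires $T+1\ge2^{k-1}$.

Now, for a small absolute constant $c_0>0$, take
$$n=\Big\lfloor\frac{c_0d^*}{\log d}\Big\rfloor,\qquad t=\Big\lfloor\frac{c_0d}{k\log(dd^*)}\Big\rfloor.$$
For $C$ large enough, the assumptions give $n\ge64k$ and $t\ge1$. Also $n\le d^*$ and $\ell\le2c_0d/\log(dd^*)\le d/2$. By Lemma 5, $\mathrm{lit}(\mathcal H_{n,k,t})\le d$ and $\mathrm{vc}^*(\mathcal H_{n,k,t})\le d^*$ when $c_0$ is small enough. The theorem follows with $c=c_0^2/800$. ∎

**Proof of Corollary 4.** Draw $\omega$ uniformly. Let the attacker use the oracle of Lemma 7, leaving the example unchanged when the answer is "robust".

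The predictor deployed in round $i$ is the output of a $\mathcal G$-restricted learner that has made $i-1$ calls. For $i\le1/(2\rho)$, Lemma 7 shows that its robust risk is at least $1/2$ with probability at least $1/2$. So the attack in round $i$ succeeds with probability at least $1/4$. For some $\omega$, the expected number of successful attacks is thus at least $\frac14\lfloor1/(2\rho)\rfloor$. Substituting the two bounds on $\rho$ above gives both claims.

The perturbed examples are all consistent with $h^P$. Hence these numbers are also lower bounds on the mistake bound of a deterministic online learner with predictors in $\mathcal G$. ∎
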